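\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{A Negative-Moment Proof of $R$-Linear Convergence\\
for the Rebound-Aware Spectral Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral gradient methods are nonmonotone, and their convergence on quadratics is usually proved one eigencomponent at a time. Zhou, Gu and Yuan used this approach to show that their rebound-aware spectral gradient method (RASG) converges $R$-linearly. We give a short proof that tracks a single number, the moment $g^\top A^{-N}g$ of the gradient $g$, where $A$ is the Hessian and $N$ is large. A scalar bound and Jensen's inequality show that this moment satisfies a linear recursion with an arbitrarily small delayed term. No induction over the spectrum or compactness argument is needed. The result covers all parameter choices of the method, and its constants are explicit and independent of the dimension.
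\end{abstract}

\section{Introduction}
\label{sec:introduction}

\subsection{Motivation and problem setting}

Spectral gradient methods take their step-sizes from curvature observed at earlier iterations. Such steps are often efficient, but they can increase both the objective and the gradient norm. The usual descent argument is then unavailable, even for the model problem
\begin{equation}
\label{eq:quadratic}
    \min_{x\in\mathbb R^n}\quad f(x)=\frac12x^\top Ax-b^\top x,
    \qquad A=A^\top\succ0.
\end{equation}

Let $x^*=A^{-1}b$, let $0<\lambda_1\leq\cdots\leq\lambda_n$ be the eigenvalues of $A$, and put $\kappa=\lambda_n/\lambda_1$. We write the iteration in terms of the reciprocal step-size $\theta_k$:
\[
    x^{k+1}=x^k-\theta_k^{-1}g^k,\qquad g^k=A(x^k-x^*).
\]
The coordinates $d_i^k$ of $g^k$ in an orthonormal eigenbasis of $A$ then obey
\begin{equation}
\label{eq:components}
    d_i^{k+1}=\Bigl(1-\frac{\lambda_i}{\theta_k}\Bigr)d_i^k,
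    \qquad i=1,\ldots,n.
\end{equation}
A step amplifies every component with $\lambda_i>2\theta_k$. Zhou, Gu and Yuan~\cite{zgy} call the resulting regrowth \emph{spectral rebound} and design RASG around it. Their main convergence result \cite[Proposition~5.5]{zgy} states that RASG converges $R$-linearly on~\eqref{eq:quadratic} from every starting point. Our purpose is to simplify its proof.

\subsection{Convergence proofs and related work}
\label{subsec:related}

Three lines of earlier work bear on this task.

\medskip
\noindent\textit{Componentwise induction.}
Raydan~\cite{raydan} proved convergence of the Barzilai--Borwein (BB) method~\cite{bb} by working upward through the spectrum. Dai and Liao~\cite{dailiao} refined the argument to obtain an $R$-linear rate, and Dai~\cite{dai} extended it to a class of step-sizes. Azmi and Kunisch~\cite{ak} carried it to Hilbert spaces by using spectral intervals in place of eigenvalues.

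The proof in~\cite{zgy} is of this type. It shows that once the first $l$ components are small, the next one becomes small within a bounded waiting time and stays small afterward. After $n$ rounds, each with its own tolerance and waiting time, the squared gradient norm has been halved. A blocking argument then gives the rate.

The simplest proof of this type known to us is that of Li and Sun~\cite{lisun} for BB. They divide the behavior of each component into two modes and determine when it contracts. They then prove $|d_i^k|\leq F_i(1-1/\kappa)^k$ by induction on $i$, with a minimal-counterexample argument in $k$ inside each step and with $F_i$ defined from $F_1,\ldots,F_{i-1}$. Li and Huang~\cite{lihuang} obtain such componentwise bounds for a broad class of delayed rules.

\medskip
\noindent\textit{Dynamical arguments.}
Yang and Yuan have given three further analyses of BB. The first uses ergodic theory to identify the sharp asymptotic factor $(\kappa-1)/(\kappa+1)$~\cite{yysharp}. The second builds a Lyapunov function from the two extreme components and controls the others by compactness and induction over invariant faces~\cite{yylyap}. The third upgrades pointwise convergence to a uniform rate, using the continuity and homogeneity of the BB map~\cite{yycone}. These arguments do not apply directly to RASG, whose steps depend on thresholds and discrete selections.

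\medskip
\noindent\textit{Moments and delay inequalities.}
The tools used below are classical. Viewing the normalized squares $(d_i^k)^2$ as a probability distribution and studying its moments goes back to Akaike~\cite{akaike}; see also~\cite{pwz}. Bounding an indicator function by a high power is the device behind Markov's inequality. A contraction with a small delayed perturbation is a discrete form of Halanay's inequality~\cite{halanay}, used for delayed gradient methods by Feyzmahdavian, Aytekin and Johansson~\cite{faj}.

\medskip
The componentwise proofs rest on an observation that we also use: a component can grow only if lower frequencies were significant in a recent gradient. The question is whether this observation can be expressed by one inequality for the whole gradient.

\subsection{Contributions}

We show that it can, by giving the eigenvalue $\lambda$ the weight $\lambda^{-N}$.

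\begin{enumerate}
    \item \textit{A proof from one recursion.} For $V_k=(g^k)^\top A^{-N}g^k$ we prove
    \[
        V_{k+1}\leq c^2V_k+\varepsilon V_{p(k)},
    \]
    where $c<1$, the delay $k-p(k)$ is bounded, and $\varepsilon\to0$ as $N\to\infty$. One induction on $k$ then gives $R$-linear convergence. The induction on the eigenvalue index and its recursively defined constants, present in both \cite{zgy} and~\cite{lisun}, are no longer needed. We are not aware of an earlier proof that uses a high negative moment in this way.

    \item \textit{Explicit constants independent of the dimension.} The estimate depends on $A$ only through $\kappa$. For fixed method parameters, it shows that $O\bigl(\kappa\log^2(2\kappa)+\kappa\log(1/\Theta)\bigr)$ iterations reduce the gradient norm by a factor $\Theta$.
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:method} recalls RASG and isolates the step-size bounds that we need. Section~\ref{sec:convergence} states the recursion and the convergence result, and Section~\ref{sec:conclusion} summarizes the argument. Appendices~\ref{app:method} and~\ref{app:convergence} contain the complete proofs, which use no result from the papers cited above.

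\section{The RASG Method and Its Step-Size Bounds}
\label{sec:method}

We work in exact arithmetic, as does the analysis in~\cite{zgy}. The relevant parameters are the memory $m\geq1$, the continuation cap $\kappa_{\mathrm{cont}}\geq1$, and the safeguard parameter $\gamma\in(0,1]$. Set
\[
    \sigma:=\frac{1+\gamma}{2},\qquad
    \tilde m:=m+\kappa_{\mathrm{cont}}-1,\qquad
    R(v):=\frac{v^\top Av}{\|v\|_2^2}\quad(v\neq0).
\]
Assume $g^0\neq0$, since otherwise $x^0=x^*$. RASG \cite[Algorithms~1 and~2]{zgy} begins with $m$ warm-start steps, for which $\theta_0=\cdots=\theta_{m-1}=R(g^0)$. The remaining steps are grouped into consecutive phases. A phase starts at a \emph{refresh index} $K\geq m$ with $g^K\neq0$ and takes one of two forms.
\begin{itemize}
    \item \textbf{Ritz phase.} The method selects a Ritz value $\theta$ of $A$ on $\operatorname{span}\{g^{K-m},\ldots,g^{K-1}\}$ that passes the admissibility test $\theta\geq\sigma R(g^{K-m})$ of Gu and Du~\cite{gudu}. It uses this value for at least one and at most $\kappa_{\mathrm{cont}}$ steps.
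    \item \textbf{Fallback phase.} If the window is declared rank deficient, the method takes one step with $\theta=R(g^{K-m})$.
\end{itemize}
Both forms are well defined. The anchor $g^{K-m}$ is nonzero because $g^K$ is, and the largest Ritz value passes the test because it is the maximum of $R$ on a subspace containing the anchor.

Further rules in~\cite{zgy} decide which admissible value is selected and how long it is kept. We allow these choices to be arbitrary, so both variants RASG-KT and RASG-LMSD are covered for all values of their tuning parameters. If a stopping test ends the run, the statements below refer to the steps actually taken.

\begin{lemma}[Step-size bounds]
\label{lem:steps}
For each step $k\geq0$ of RASG there is an index $p(k)\geq0$ with $g^{p(k)}\neq0$ such that
\begin{equation}
\label{eq:steps}
    \lambda_1\leq\theta_k\leq\lambda_n,\qquad
    \theta_k\geq\sigma R\bigl(g^{p(k)}\bigr),\qquad
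    k-\tilde m\leq p(k)\leq k.
\end{equation}
\end{lemma}

Appendix~\ref{app:method} verifies these bounds. Nothing else about the method enters the analysis.

\section{Convergence Analysis}
\label{sec:convergence}

We now show that \eqref{eq:steps} forces geometric decay of a negative moment of the gradient.

\medskip
\noindent\textit{Setup.}
Let
\[
    c_*:=\max\Bigl\{1-\frac1\kappa,\ \frac{1-\gamma}{1+\gamma}\Bigr\}<1,
\]
and fix numbers $c$ and $\rho$ with $c_*<c<\rho<1$. The inequality $c>(1-\gamma)/(1+\gamma)$ is equivalent to $\sigma(1+c)>1$. We can therefore choose a real number $N\geq2$ so large that
\begin{equation}
\label{eq:N}
    \varepsilon:=\frac{\kappa^{2\tilde m+2}}{\bigl(\sigma(1+c)\bigr)^{N}}
    \leq(\rho^2-c^2)\rho^{2\tilde m}.
\end{equation}
Define
\[
    V_k:=(g^k)^\top A^{-N}g^k=\sum_{i=1}^n\lambda_i^{-N}(d_i^k)^2.
\]
One lemma leads to the main proposition; see Appendix~\ref{app:convergence} for the proofs.

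\begin{lemma}[Moment recursion]
\label{lem:recursion}
For every step $k\geq0$,
\[
    V_{k+1}\leq c^2V_k+\varepsilon V_{p(k)}.
\]
\end{lemma}

The second term accounts for all rebound. A component fails to contract by the factor $c$ only if its eigenvalue exceeds $\sigma(1+c)R(g^{p(k)})$. The weight $\lambda^{-N}$ of such an eigenvalue is exponentially small in $N$ compared with the average weight of the anchor gradient.

\begin{proposition}[$R$-linear convergence]
\label{prop:main}
For every $\rho\in(c_*,1)$ there is a constant $C$, depending only on $\rho$, $\kappa$, $\gamma$ and $\tilde m$, such that every run of RASG on~\eqref{eq:quadratic} satisfies
\[
    \|x^k-x^*\|_2\leq C\rho^k\|x^0-x^*\|_2,\qquad
    \|g^k\|_2\leq C\rho^k\|g^0\|_2,\qquad k\geq0.
\]
One may take $C=\kappa^{N/2}$, where $N\geq2$ satisfies \eqref{eq:N} for some $c\in(c_*,\rho)$.
\end{proposition}

\begin{remark}[Relation to the original statement]
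Taking $\rho=(1+c_*)/2$ gives \cite[Proposition~5.5]{zgy}, with constants determined by $\kappa$, $\gamma$, $m$ and $\kappa_{\mathrm{cont}}$. The bound is written there as $\|x^k-x^*\|_2\leq C\rho^k$. The case $k=0$ shows that the constant in that form must include the initial error, which we have displayed as a separate factor.
\end{remark}

A specific choice of $c$, $\rho$ and $N$ turns the proposition into an iteration count.

\begin{corollary}[Iteration bound]
\label{cor:count}
Let $\Theta\in(0,1)$ and put
\[
    \eta:=\frac12\min\Bigl\{\frac1\kappa,\gamma\Bigr\},\qquad
    N:=\frac{(\tilde m+1)\log(2\kappa^2)+\log(1/\eta)}{\log(1+\gamma/2)}.
\]
Then $\|g^k\|_2\leq\Theta\|g^0\|_2$ whenever $k\geq\eta^{-1}\bigl(N\log\kappa+2\log(1/\Theta)\bigr)$.
\end{corollary}

\begin{remark}[Other step-size rules]
The results of this section hold for any gradient iteration satisfying~\eqref{eq:steps}. Examples with $\gamma=\tilde m=1$ are the two BB rules started from $\theta_0=R(g^0)$. They use $\theta_k=R(g^{k-1})$ and $\theta_k=R(A^{1/2}g^{k-1})$, and the second value is at least the first by the Cauchy--Schwarz inequality. For these rules we obtain every factor $\rho>1-1/\kappa$. We do not recover the endpoint factor of~\cite{lisun} or the sharp factor of~\cite{yysharp}. No factor below $1-1/\kappa$ can follow from \eqref{eq:steps} alone, as the choice $\theta_k\equiv\lambda_n$ shows.
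\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The $R$-linear convergence of RASG follows from one recursion for the moment $(g^k)^\top A^{-N}g^k$. Because $\sigma>1/2$, rebound occurs only at eigenvalues that exceed the Rayleigh quotient of a recent gradient by a fixed ratio. Raising that ratio to the power $N$ outweighs any growth during the bounded delay. All components are treated together, so the dimension does not enter the constants.

\appendix

\section{Proof for Section~\ref{sec:method}}
\label{app:method}

\begin{proof}[Proof of Lemma~\ref{lem:steps}]
A Ritz value is the Rayleigh quotient of its Ritz vector. Thus every $\theta_k$ is a value of $R$ and lies in $[\lambda_1,\lambda_n]$. For a warm-start step take $p(k)=0$, so that $k-p(k)\leq m-1$. For a step in the phase starting at $K$ take $p(k)=K-m$, so that $k-p(k)\leq m+\kappa_{\mathrm{cont}}-1$. In a Ritz phase, $\theta_k\geq\sigma R(g^{p(k)})$ is the admissibility test. At all other steps it holds because $\theta_k=R(g^{p(k)})$ and $\sigma\leq1$.
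\end{proof}

\section{Proofs for Section~\ref{sec:convergence}}
\label{app:convergence}

\begin{proof}[Proof of Lemma~\ref{lem:recursion}]
By \eqref{eq:steps}, the ratio $t=\lambda_i/\theta_k$ lies in $[1/\kappa,\kappa]$. Hence $|1-t|\leq\kappa$. Since $t\geq1/\kappa>1-c$, we also have $|1-t|\leq c$ unless $t>1+c$. In either case,
\[
    (1-t)^2\leq c^2+\kappa^2\Bigl(\frac{t}{1+c}\Bigr)^{N}.
\]
Multiply by $\lambda_i^{-N}(d_i^k)^2$ and sum over $i$. The powers of $\lambda_i$ cancel in the last term, and \eqref{eq:components} gives
\begin{equation}
\label{eq:one-step}
    V_{k+1}\leq c^2V_k+\frac{\kappa^2}{(1+c)^N}\,\theta_k^{-N}\|g^k\|_2^2.
\end{equation}

Write $p=p(k)$. The bound $|1-t|\leq\kappa$ holds at every step and $0\leq k-p\leq\tilde m$, so $\|g^k\|_2^2\leq\kappa^{2\tilde m}\|g^p\|_2^2$. Next, the weights $w_i=(d_i^p)^2/\|g^p\|_2^2$ sum to one. By \eqref{eq:steps} and Jensen's inequality for the convex function $\lambda\mapsto\lambda^{-N}$,
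\[
    \Bigl(\frac{\theta_k}{\sigma}\Bigr)^{-N}
    \leq R(g^p)^{-N}
    =\Bigl(\sum_{i=1}^n w_i\lambda_i\Bigr)^{-N}
    \leq\sum_{i=1}^n w_i\lambda_i^{-N}
    =\frac{V_p}{\|g^p\|_2^2}.
\]
Together these give $\theta_k^{-N}\|g^k\|_2^2\leq\sigma^{-N}\kappa^{2\tilde m}V_p$. The last term of \eqref{eq:one-step} is therefore at most $\varepsilon V_p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
We show by induction that $V_k\leq\rho^{2k}V_0$, which is trivial for $k=0$. If it holds up to index $k$, then Lemma~\ref{lem:recursion}, the bounds $k-\tilde m\leq p(k)\leq k$, and \eqref{eq:N} give
\[
    V_{k+1}\leq\bigl(c^2+\varepsilon\rho^{-2\tilde m}\bigr)\rho^{2k}V_0
    \leq\rho^{2k+2}V_0.
\]
Finally,
\[
    V_k=(g^k)^\top A^{-N}g^k=(x^k-x^*)^\top A^{2-N}(x^k-x^*).
\]
The positive definite matrices $A^{-N}$ and $A^{2-N}$ have condition number at most $\kappa^N$, so both estimates follow with $C=\kappa^{N/2}$.
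\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
Take $c=1-\eta$ and $\rho=\sqrt c$. Then $c\geq1/2$, $c>1-1/\kappa$, and
\[
    \sigma(1+c)\geq(1+\gamma)(1-\gamma/4)\geq1+\gamma/2,
\]
so $c_*<c<\rho<1$. The stated $N$ is at least $\log4/\log(3/2)>2$, and it gives
\[
    \varepsilon\leq\eta\,2^{-(\tilde m+1)}\leq\eta\,c^{\tilde m+1}
    =(\rho^2-c^2)\rho^{2\tilde m}.
\]
Thus \eqref{eq:N} holds. Proposition~\ref{prop:main} yields $\|g^k\|_2^2\leq\kappa^Ne^{-\eta k}\|g^0\|_2^2$, which is at most $\Theta^2\|g^0\|_2^2$ for the stated values of $k$.
\end{proof}

\end{document}
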